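\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cleveref}

\newcommand{\RR}{\mathbb{R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title[Rank 1 solutions in the max-cut SDP of a cycle]{Rank 1 solutions in the max-cut SDP\\ of a cycle: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hong, Lee and Wei determined the weighted cycles whose max-cut semidefinite program (SDP) has an optimal solution of rank~1. We give a short geometric proof of their theorem. One direction is the Cauchy--Schwarz inequality. For the other, we improve on any given cut by spreading its vectors along an explicit circular arc. The proof uses no duality, no determinants and no information about which cuts are maximum. It also shows that a rank~1 optimum is the only optimum of any rank.

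\emph{Keywords:} Max-cut, Semidefinite program, Rank, Cycle graphs
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $G=([n],E)$ be a graph with a real weight $w_{ij}$ on each edge. A sign vector $x\in\{\pm1\}^n$ splits the vertices into two sides, and the \emph{max-cut problem} is to choose $x$ so that the edges between the sides have the largest total weight. The problem is NP-hard~\cite{karp}, but it has a tractable relaxation, the \emph{max-cut SDP}, on which the algorithm of Goemans and Williamson~\cite{gw} is built. The two problems have the same value exactly when the relaxation has an optimal solution of rank~1.

The main theorem of Hong, Lee and Wei~\cite[Thm~2]{hlw} says when this happens for a cycle: either the number of positive weights is even, or one of the numbers $1/|w_{ij}|$ is at least the sum of the others. In this paper we prove that theorem from the definitions, for all cycle lengths and all signs of the weights. The results of~\cite{hlw} on vertex sums and edge sums are not treated here.

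\subsection*{Related work}

The proof in~\cite{hlw} has three steps.
\begin{enumerate}
\item Strong duality and complementary slackness turn the optimality of a cut into the positive semidefiniteness of a signed Laplacian. (For this certificate, see also \cite{dp2} and \cite[\S2]{bhardwaj}.)
\item An exchange argument on maximum cuts shows that this Laplacian has at most one negative edge.
\item Its principal minors are computed by induction.
\end{enumerate}
The shortest route we know from the literature keeps the first two steps and replaces the third by a theorem of Zelazo and B\"urger~\cite[Thm~III.3]{zb}, which decides the semidefiniteness of a Laplacian with one negative edge by an effective resistance. In physics, Florek, Schmidt and Ja\'sniewicz-Pacer~\cite[Thm~2]{fsj} obtain the same threshold for a ring of classical spins to have a collinear ground state. They work with unit vectors, as we do, but go through stationarity equations, planarity of the ground states, and the fixed points of a concave sum of arcsines.

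Our proof of sufficiency is the usual Cauchy--Schwarz bound for resistors in series, applied to vectors, and we claim no new idea there. The saving is in necessity, where one explicit feasible matrix and the inequality $\theta<\tan\theta$ replace all three steps. The construction also has precedents. Changing signs along a cut is the standard switching operation. Equally spaced vectors on a circle give the familiar optimum for an unweighted odd cycle (see \cite{dp1,gw}), and improving a cut by rotating its vectors in a plane is the idea behind the rank-two method of Burer, Monteiro and Zhang~\cite{bmz}.

\subsection*{Structure}

\Cref{sec:background} defines the SDP. \Cref{sec:results} states the theorem and a corollary on uniqueness, and \Cref{sec:proofs} proves them. \Cref{sec:future} comments on other graphs.

\section{Background}\label{sec:background}

Write $A\bullet B=\sum_{i,j}A_{ij}B_{ij}$, and let $L=\sum_{ij\in E}w_{ij}(e_i-e_j)(e_i-e_j)^T$ be the Laplacian of the weighted graph $G$.

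\begin{definition}
A real symmetric $n\times n$ matrix $X$ is \emph{feasible} if it is positive semidefinite with unit diagonal. The \emph{max-cut SDP} is to maximize
\begin{equation}\label{eq:objective}
\frac14\,L\bullet X=\frac12\sum_{ij\in E}w_{ij}(1-X_{ij})
\end{equation}
over all feasible $X$.
\end{definition}

The feasible matrices are the Gram matrices of $n$ unit vectors in a Euclidean space. Those of rank~1 are the matrices $xx^T$ with $x\in\{\pm1\}^n$, and for these \eqref{eq:objective} is the weight of the cut $x$.

\section{Solutions and ranks for cycle graphs}\label{sec:results}

Let $C_n$, $n\ge3$, be the cycle with edges $(i,i+1)$, where indices are read modulo $n$. Give the edge $(i,i+1)$ a real weight $w_i\ne0$.

\begin{theorem}[Hong, Lee and Wei]\label{thm:cycle}
The max-cut SDP of $C_n$ has an optimal solution of rank~1 if and only if at least one of the following holds:
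\begin{itemize}
\item[(a)] the number of positive weights is even;
\item[(b)] for some index $m$,
\[\frac1{|w_m|}\ge\sum_{i\ne m}\frac1{|w_i|}.\]
\end{itemize}
\end{theorem}

The theorem remains true with zero weights if we read $1/0=\infty$; we check this after the proof. The argument for \cite[Cor.~1]{hlw} shows that there is at most one optimal solution of rank~1. Ours excludes optimal solutions of higher rank as well.

\begin{corollary}\label{cor:unique}
If the weights are nonzero and the max-cut SDP of $C_n$ has an optimal solution of rank~1, then it has no other optimal solution.
\end{corollary}

\begin{example}
The triangle with unit weights satisfies neither (a) nor (b). Its maximum cut $x=(1,-1,1)$ has weight~2. Regard the entries of $x$ as vectors on the horizontal axis, and rotate them through $0$, $\pi/4$ and $\pi/2$ respectively. The objective rises to $(3+\sqrt2)/2>2$. The proof of necessity does the same on any cycle, with the angle gained along each edge proportional to $1/|w_i|$.
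\end{example}

\section{Proofs}\label{sec:proofs}

\subsection{General lemma on comparison with a cut}

\begin{lemma}\label{lem:compare}
Fix $x\in\{\pm1\}^n$. The feasible matrices are exactly those of the form $X_{ij}=x_ix_j\langle u_i,u_j\rangle$ with $u_1,\dots,u_n$ unit vectors, and
\[
D:=L\bullet xx^T-L\bullet X=\sum_{ij\in E}(-w_{ij}x_ix_j)\,\|u_i-u_j\|^2.
\]
In particular, $xx^T$ is optimal if and only if $D\ge0$ for all unit vectors $u_i$.
\end{lemma}

\begin{proof}
The matrix $X$ is the Gram matrix of the vectors $x_iu_i$, which range over all unit vectors. The formula follows from \eqref{eq:objective} and $\|u_i-u_j\|^2=2-2\langle u_i,u_j\rangle$.
\end{proof}

\subsection{Rank 1 solutions for cycles}

\begin{proof}[Proof of \Cref{thm:cycle}]
Put $r_i=1/|w_i|$ and $d_i=\|u_{i+1}-u_i\|$. Let $\sigma_i$ be the sign of $-w_ix_ix_{i+1}$, and let $p$ be the number of positive weights. For every $x\in\{\pm1\}^n$,
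\[
D=\sum_{i=1}^n\sigma_i\frac{d_i^2}{r_i}
\qquad\text{and}\qquad
\sigma_1\cdots\sigma_n=(-1)^p.
\]
In each direction we may relabel the cycle cyclically, and we then write $R=r_1+\dots+r_{n-1}$.

\smallskip
\emph{Sufficiency.} If (b) holds, relabel so that $m=n$. Choose $x_1,\dots,x_n$ one after another so that $\sigma_1=\dots=\sigma_{n-1}=1$. Under (a) we also have $\sigma_n=1$, so $D\ge0$. Under (b), the triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:chain}
d_n^2\le\Bigl(\sum_{i<n}d_i\Bigr)^2\le R\sum_{i<n}\frac{d_i^2}{r_i}\le r_n\sum_{i<n}\frac{d_i^2}{r_i},
\end{equation}
so again $D\ge0$. Hence $xx^T$ is optimal.

\smallskip
\emph{Necessity.} Suppose that (a) and (b) both fail, and let $x$ be any sign vector. Since $p$ is odd, we can relabel so that $\sigma_n=-1$. Since (b) fails, $r_n<R$, so $r_n=R\cos^2\theta$ for some $\theta\in(0,\pi/2)$. Place $u_1,\dots,u_n$ in order along an arc of length $2\theta$ on the unit circle, with an arc of length $2\theta r_i/R$ from $u_i$ to $u_{i+1}$ for each $i<n$. Then $d_n=2\sin\theta$, and $d_i\le2\theta r_i/R$ for $i<n$ because a chord is no longer than its arc. Therefore
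\[
D\le\sum_{i<n}\frac{d_i^2}{r_i}-\frac{d_n^2}{r_n}
\le\frac{4\theta^2}{R}-\frac{4\sin^2\theta}{R\cos^2\theta}
=\frac4R\,(\theta^2-\tan^2\theta)<0.
\]
Hence $xx^T$ is not optimal.
\end{proof}

If some weight is zero, say $w_n=0$, then (b) holds with $1/0=\infty$. We can choose $x$ with $-w_ix_ix_{i+1}\ge0$ for all $i<n$, and $xx^T$ is optimal by \Cref{lem:compare}. So the theorem holds in this case too.

\begin{proof}[Proof of \Cref{cor:unique}]
By the theorem, (a) or (b) holds. Take $x$ as in the proof of sufficiency, and write an arbitrary optimal $X$ as in \Cref{lem:compare}, so that $D=0$. It suffices to show that $d_i=0$ for $i<n$, since then all the $u_i$ coincide and $X=xx^T$.

Under (a) this is immediate, as every $\sigma_i$ is $1$. Otherwise $\sigma_n=-1$, and $D=0$ forces equality throughout \eqref{eq:chain}. Equality in Cauchy--Schwarz gives $d_i=cr_i$ for all $i<n$ and some $c\ge0$. If $c>0$, equality in the triangle inequality makes the nonzero vectors $u_2-u_1$ and $u_3-u_2$ point in the same direction. Then a line meets the unit sphere in three distinct points, which is impossible. So $c=0$.
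\end{proof}

\section{Future work}\label{sec:future}

\Cref{lem:compare} holds for every graph, but a criterion as simple as \Cref{thm:cycle} should not be expected in general. Deciding whether a rank~1 optimum exists is NP-complete~\cite{dp2}, even for unweighted graphs~\cite{bhardwaj}. Hong, Lee and Wei propose series-parallel graphs as a next case. Since the numbers $r_i$ act as resistances in both halves of the proof, it would be natural to look for a criterion on those graphs in terms of series and parallel reductions.

\end{document}
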